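# All-or-Nothing Activated Relaxation in the Clustered Phase of the Spherical p-Spin Glass: A Single Exponential Time Scale for Equilibrium States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between its static and dynamical transition temperatures, the pure spherical $p$-spin glass has exponentially many equilibrium states, which it leaves only by activation. It might then forget its past gradually, through a hierarchy of correlated states, or all at once, as in a trap model. We prove that, on the exponential time scale, the second alternative holds. The result covers every $p\ge3$ and every temperature strictly between the two transitions, for Langevin dynamics started from a Gibbs sample. There is a deterministic barrier $B_N$, bounded away from zero and infinity, such that the following holds for each $\eta>0$. At any given time between $N^5$ and $e^{N(B_N-\eta)}$, the overlap with the initial configuration is the Edwards–Anderson overlap (up to sign for even $p$), and the information retained per spin is the complexity. After time $e^{N(B_N+\eta)}$, the dynamics has equilibrated in total variation. The lifetime of a typical state and the mixing time from a typical start thus have the same exponent. The proof shows that slowly varying information is rigid under changes of the disorder. It does not compute $B_N$.

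## I. INTRODUCTION

In 1992, Bouchaud proposed to describe a glass as a collection of traps [1]. The system waits in one trap for a long time, then lands in another with no memory of the first. This renewal hypothesis underlies much of the phenomenology of activated dynamics.

Its natural microscopic test is the spherical $p$-spin glass, the prototype of the random first-order transition class. Between the static temperature $T_{\rm s}$ and the dynamical temperature $T_{\rm d}$, this model has exponentially many candidate traps. Their lifetimes, however, are exponential in the number $N$ of spins, and hence beyond the reach of dynamical mean-field theory.

### A. Activated relaxation: state of the art

*Solvable trap dynamics –* Trap-like behavior has been proved for the random energy model [2], and for $p$-spin models under a dynamics whose jump directions ignore the energy [3]. In neither case does a correlated landscape steer the motion.

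*Bottlenecks –* For Langevin dynamics on the sphere, the spectral gap is known to be exponentially small at low temperature [4, 5]. This concerns the worst initial condition. The work closest to ours is that of El Alaoui, Montanari, and Sellke [6], who proved that for large $p$, in part of the clustered phase, the equilibrium correlation has an exponentially long plateau. These results bound a relaxation time from below and leave open what happens afterward.

*Rare trajectories –* Rizzo [7] computed the probability of a jump between equilibrium states in finite time, and noted that it does not determine the ergodic time. Even in quadratic models, the limits of long time and large size need not commute [8]. Charbonneau, Folena, Malatesta, Rizzo, and Zamponi [9] followed rare trajectories to an overlap $q_{\rm irr}$ at which they leave the basin of the initial state. They conjectured that the long-time dynamics resembles a jump process between random equilibrium states, mediated by hubs. Landscape calculations, on the other hand, find many correlated neighbors around a given state [10].

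*The problem –* The conjecture could fail in three ways. The system could hop between correlated states, so that its overlap decays over a range of exponential time scales. States could be grouped in small families that communicate early. Or the overlap could vanish while the dynamics remains confined to part of the Gibbs measure for exponentially longer. We exclude all three.

### B. Main results

Let $\mathbb S$ be the sphere of radius $\sqrt N$ in $\mathbb R^N$, with uniform probability $\nu$ and overlap $R(x,x')=\langle x,x'\rangle/N$. Set $\psi(x)=N^{-(p-1)/2}x^{\otimes p}$, so that $\langle\psi(x),\psi(x')\rangle=NR(x,x')^p$. The model is
$$-\beta H(x)=\langle J,\psi(x)\rangle ,$$
where the tensor $J$ has i.i.d. $\mathcal N(0,\lambda)$ entries. In the units of Ref. [9], $\lambda=\beta^2/2$.

The Gibbs measure is $\pi\propto e^{\langle J,\psi\rangle}\nu$. The Langevin dynamics $X_t$ has generator $\mathcal L=\Delta+\nabla\langle J,\psi\rangle\cdot\nabla$ on $\mathbb S$ and transition kernel $P_t$. It starts from $X_0\sim\pi$. Its *memory* is the mutual information per spin between $X_0$ and $X_t$,
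$$M_N(\lambda,t)=\frac1N\,\mathbb E\,D\big(P_t(X_0,\cdot)\,\|\,\pi\big),$$
where $D$ is relative entropy. The memory is nonincreasing in $t$.

The phases are read from
$$V_\lambda(r)=-\tfrac12\left[\lambda r^p+r+\log(1-r)\right],\qquad 2V_\lambda'(r)=\frac r{1-r}-\lambda p\,r^{p-1}.$$
Let $\lambda_{\rm d}=(p-1)^{p-1}/[p(p-2)^{p-2}]$. For $\lambda<\lambda_{\rm d}$, $V'_\lambda$ is positive on $(0,1)$. For $\lambda\ge\lambda_{\rm d}$ it has two positive zeros $q_{\rm u}\le q_{\rm eq}$, is negative between them, and increases beyond $q_{\rm eq}$. The complexity $\Sigma(\lambda)=V_\lambda(q_{\rm eq})$ satisfies $\Sigma'=-q_{\rm eq}^p/2$ and vanishes at $\lambda_{\rm s}$. The clustered phase $T_{\rm s}<T<T_{\rm d}$ is $\lambda_{\rm d}<\lambda<\lambda_{\rm s}$.

*1. Relaxation has a single exponential time scale –*

**Theorem.** *Let $p\ge3$ and $\lambda_{\rm d}<\lambda<\lambda_{\rm s}$. There is a deterministic sequence $B_N$ with*
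$$0<\liminf B_N\le\limsup B_N\le C(p)\sqrt{\lambda-\lambda_{\rm d}}$$
*such that the following holds for every $\eta>0$ and every deterministic sequence of times $t=t_N$.*

*(a) If $N^5\le t\le e^{N(B_N-\eta)}$, then $M_N(\lambda,t)\to\Sigma(\lambda)$, and $R(X_0,X_t)^p\to q_{\rm eq}^p$ in probability.*

*(b) If $t\ge e^{N(B_N+\eta)}$, then $\mathbb E\,\|P_t(X_0,\cdot)-\pi\|_{\rm TV}\to0$.*

For even $p$, part (a) identifies a state with its mirror image.

*2. Escape is irreversible only when it is complete –* The theorem allows excursions beyond $q_{\rm irr}$ before time $e^{N(B_N-\eta)}$. It says that at any given time in the window of part (a), the system is nevertheless found in its original state. On the first exponential scale at which this fails, the configuration is already an independent Gibbs sample. This is the renewal property conjectured in Ref. [9], at exponential resolution.

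*3. Slow information is rigid –* We consider the largest amount of information that the dynamics conserves up to a given time. In the planted ensemble this quantity is monotone in $\lambda$, hence almost everywhere differentiable. Turning the disorder through an angle $\varepsilon$ then changes the conserved information by $O(\varepsilon^2N)$, as measured by conditional entropy. Since conditional entropy obeys the triangle inequality, turning through a finite angle changes it by only $o(N)$. This rigidity leaves two options: the identity of the state is conserved, or no extensive information is.

The argument also draws on quiet planting [12], Gaussian side information [13, 14], an area computation as in coding theory [15], and correlated sampling [16].

### C. Structure of the paper

Section II introduces the planted ensemble and slow labels. Section III computes the conserved information. Section IV derives the theorem, and Sec. V discusses what remains open. The appendices contain the static estimates and the positivity of $B_N$.

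## II. METHODS

Throughout, $C$ denotes constants that depend only on $p$, $\mathsf S$ is Shannon entropy, and $I$ is mutual information. Limits in $N$, and the symbol $o(\cdot)$, are taken along a fixed free ultrafilter. Because the ultrafilter is arbitrary and $B_N$ will not depend on it, the theorem follows with ordinary limits.

### A. The planted ensemble

Draw $\tau\sim\nu$. An *observation of level* $\lambda$ is
$$J=\lambda\psi(\tau)+\sqrt\lambda\,W,$$
with $W$ standard Gaussian. All levels below lie in $(0,\lambda_{\rm s})$. Given $J$, the law of $\tau$ is $\pi$, so we may take $X_0=\tau$. Write
$$L_x=e^{\langle J,\psi(x)\rangle-\lambda N/2},\qquad Z=\int L_x\,\nu(dx).$$
The original ensemble is called *null*, with expectation $\mathbb E_0$. The planted law of $J$ has density $Z$ with respect to it.

**Lemma 1.** *In the null ensemble, $Z\to1$ in $L^1$. In the planted ensemble, $\mathbb E\log Z=o(N)$, and hence $I(\tau;J)=\lambda N/2+o(N)$. For each $\zeta>0$ there is $c>0$ such that $\pi(|R(\tau,\cdot)|>\zeta)\le e^{-cN}$ with probability tending to one.*

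This is known in essence [6, 17], and Appendix A gives a proof.

Let $\|J\|$ be $N^{-1/2}$ times the injective norm of $J$. Then $|\langle J,\psi\rangle|\le N\|J\|$ on $\mathbb S$. The gradient and Hessian of this function are bounded by $C\sqrt N\|J\|$ and $C\|J\|$. We have $\|\psi(x)\|=1$, and $\|W\|$ has bounded mean and Gaussian tails of width $N^{-1/2}$. Call $J$ *regular* if $\|J\|\le C$, with $C$ chosen so that this fails with probability at most $e^{-N}$.

Because the sphere has nonnegative Ricci curvature, Wang's Harnack inequality [18] gives, for $f\ge0$ and $\alpha>1$,
$$(P_1f(x))^\alpha\le P_1(f^\alpha)(x')\,\exp\Big[\frac{C\alpha}{\alpha-1}(1+\|J\|)\,|x-x'|^2\Big].\tag{1}$$
Let $p_t(x,z)$ be the symmetric density of $P_t$ with respect to $\pi$. Taking $\alpha=2$ yields
$$D\big(P_1(x,\cdot)\|P_1(x',\cdot)\big)\le C(1+\|J\|)|x-x'|^2,\qquad \log p_t\le C(1+\|J\|)N\quad(t\ge2).\tag{2}$$
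By Lemma 1, the laws of $(J,X_0)$ in the two ensembles are at vanishing total variation distance. By (2), their memories differ by $o(1)$. We therefore work in the planted ensemble unless stated otherwise.

Write $\mathcal E(g)=\int|\nabla g|^2d\pi$. For any Hilbert-valued $g$, the spectral theorem gives, at fixed $J$,
$$\mathbb E\,|g(X_0)-g(X_s)|^2\le2s\,\mathcal E(g).\tag{3}$$
We apply this to $g_t(x)=\sqrt{p_t(x,\cdot)}\in L^2(\pi)$. For regular $J$ and $t\ge3$,
$$\|P_t(x,\cdot)-P_t(x',\cdot)\|_{\rm TV}\le|g_t(x)-g_t(x')|,\qquad \mathcal E(g_t)\le CN/t.\tag{4}$$
The first bound is Cauchy–Schwarz. For the second, $4\mathcal E(g_t)=-\frac d{dt}\iint p_t\log p_t\,d\pi^{\otimes2}$ by the symmetry of $p_t$. This Fisher information is nonincreasing in $t$ by data processing, and its integral over $[2,\infty)$ is at most $CN$ by (2).

We also need three facts about a Gaussian pair $(U,U')$ with joint law $\gamma$, common marginal $\gamma_1$, and canonical correlations at most $\rho<1$. For all functions $F$, all laws $\mu$ with marginals $\mu_1,\mu_2$, and all sets $\mathcal A,\mathcal B$,
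$$\mathbb E\,(F(U)-F(U'))^2\ge2(1-\rho)\operatorname{Var}F(U),\tag{5}$$
$$D(\mu_1\|\gamma_1)+D(\mu_2\|\gamma_1)\le(1+\rho)\,D(\mu\|\gamma),\tag{6}$$
$$\gamma(\mathcal A\times\mathcal B)\ge[\gamma_1(\mathcal A)\gamma_1(\mathcal B)]^{1/(1-\rho)}.\tag{7}$$
These are the maximal correlation inequality, hypercontractivity in entropic form [19], and reverse hypercontractivity [20].

### B. Slow labels

An *environment* $E=(J,\omega)$ is an observation together with auxiliary randomness $\omega$ independent of $(\tau,J)$. We may take $\omega$ to be a standard Gaussian variable.

A *label* is a measurable map $\phi(E,\cdot):\mathbb S\to\{1,\dots,A\}$, and its value is $Y=\phi(E,\tau)$. Its *leak* at time scale $\theta\ge1$ is
$$\ell_\theta=\mathbb P\big(\phi(E,X_0)\ne\phi(E,X_{\theta\mathbf e})\big),$$
where $\mathbf e$ is an independent unit exponential variable. Let $e_\phi(x)\in\mathbb R^A$ be the indicator vector of $\phi(E,x)$. At fixed $E$, the leak equals
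$$\big\langle e_\phi,[1-(1-\theta\mathcal L)^{-1}]e_\phi\big\rangle_\pi=\min_f\int\big(|f-e_\phi|^2+\theta|\nabla f|^2\big)\,d\pi .\tag{8}$$
The minimizer $f=(1-\theta\mathcal L)^{-1}e_\phi$ is $C^1$ and takes values in the probability simplex.

**Lemma 2.**

*(i) The leak is nondecreasing in $\theta$. The leak of a pair of labels is at most the sum of their leaks. For $t\le\theta$, the labels of $X_0$ and $X_t$ differ with probability at most $2\ell_\theta$, so that*
$$\mathsf S(Y|E,X_t)\le\log2+2\ell_\theta\log A.$$

*(ii) Suppose $E$ is a function of another environment $E'$. Then the leak of $\phi$ under the dynamics of $E'$ is at most its leak under that of $E$.*

*(iii) For $t\ge3$ there is a label with*
$$\log A\le CN,\qquad \ell_\theta\le C\sqrt{N\theta/t}\ \text{ for all }\theta,\qquad \mathsf S(Y|E)\ge NM_N(\lambda,t)-o(N).$$
*With probability $1-o(1)$, the pair $(E,Y)$ determines a point $z$ whose law given $(J,\tau)$ is $P_t(\tau,\cdot)$.*

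*Proof.* (i) Use (8), a union bound, the spectral inequality $1-e^{-tu}\le2\theta u/(1+\theta u)$, and Fano's inequality.

(ii) Use the minimizer for $E$ as a trial function for $E'$. After averaging over the environment, both integrals equal $\mathbb E[|f(\tau)-e_\phi(\tau)|^2+\theta|\nabla f(\tau)|^2]$.

(iii) If $J$ is not regular, take a constant label. Otherwise $p_t\le e^{CN}$. Use $\omega$ to draw independent points $z_j\sim\pi$ and independent $u_j$ uniform on $[0,e^{CN}]$. Let $\phi(x)$ be the first $j$ with $u_j\le p_t(x,z_j)$. Then $z=z_{\phi(\tau)}$ has law $P_t(\tau,\cdot)$, so at fixed $J$ we have $\mathsf S(Y|\omega)=I(\tau;Y,\omega)\ge I(\tau;z)$.

Two points $x,x'$ get different labels with probability at most $2\|P_t(x,\cdot)-P_t(x',\cdot)\|_{\rm TV}$. The bound on the leak follows from (3) and (4).

Finally, $Y$ is geometric with mean $e^{CN}$. Truncating it at $\lceil N^2e^{CN}\rceil$ does not increase the leak, and costs $o(1)$ in probability and in entropy. ∎

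Fix a sequence $\theta=\theta_N\ge1$. Call a sequence of labels *slow at scale $\theta$* if $\ell_\theta=o(1/N)$ and $\log A=o(N^2)$. A pair of slow labels is slow. The *conserved information* is
$$K_\theta(\lambda)=\sup_{\text{slow}}\ \lim_N\frac1N I(\tau;E,Y)=\frac\lambda2+h_\theta(\lambda),\qquad h_\theta(\lambda)=\sup_{\text{slow}}\ \lim_N\frac1N\mathsf S(Y|E),$$
where the environments have level $\lambda$. By Lemma 2(i) and (iii),
$$\lim M_N(\lambda,N^4\theta)\le h_\theta(\lambda)\le\lim M_N(\lambda,\theta)\le C.\tag{9}$$
An observation of lower level can be made from one of higher level by rescaling and adding noise. By Lemma 2(ii), *$K_\theta$ is therefore nondecreasing in $\lambda$.*

The supremum is attained, by a diagonal argument. We can also make an optimal label rotation covariant. To do so, include a Haar rotation in $\omega$, and apply it to both $J$ and $x$ before evaluating $\phi$.

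## III. CONSERVED INFORMATION CALCULATION

This section proves the following dichotomy.

**Proposition 3.** *For each sequence $\theta$ there is $\lambda_*(\theta)\in[\lambda_{\rm d},\lambda_{\rm s}]$ such that $h_\theta=0$ on $(0,\lambda_*)$ and $h_\theta=\Sigma$ on $(\lambda_*,\lambda_{\rm s})$. In particular, $h_\theta\le\Sigma$ on $(\lambda_{\rm d},\lambda_{\rm s})$.*

Fix a point $\lambda$ at which $K_\theta$ is differentiable, and an optimal covariant label $\phi$ at level $\lambda$.

### A. Rigidity

Take $\Lambda\in(\lambda,\lambda_{\rm s})$, an observation $\bar J$ of level $\Lambda$, and independent standard Gaussian tensors $G_1,G_2$. Each tensor
$$J^u=\frac\lambda\Lambda\bar J+\sqrt{\lambda\Big(1-\frac\lambda\Lambda\Big)}\,\big(G_1\cos u+G_2\sin u\big)\tag{10}$$
is an observation of level $\lambda$. The noises in $J^u$ and $J^v$ have correlation
$$\varrho=\frac\lambda\Lambda+\Big(1-\frac\lambda\Lambda\Big)\cos(u-v).$$
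Taking their sum and difference shows that the pair $(J^u,J^v)$ is an environment of level $2\lambda/(1+\varrho)=\lambda+O((u-v)^2)$.

We call $J^+=J^0$ and $J^-=J^\pi$ the *twins*. Give them independent auxiliary variables, forming environments $E^\pm$, and set
$$Y^\pm=\phi(E^\pm,\tau),\qquad \mathcal G=(E^+,E^-).$$
The environment $\mathcal G$ has level $\Lambda$, with observation $\bar J$. Given $\tau$, the pair $(E^+,E^-)$ satisfies (5)–(7) with $\rho=|2\lambda/\Lambda-1|$. Each difference $\bar J-J^\pm$ is an observation of level $\Lambda-\lambda$ whose noise is independent of $(\tau,E^\pm)$, and
$$(\bar J-J^+)+(\bar J-J^-)=2\,\frac{\Lambda-\lambda}\Lambda\,\bar J.\tag{11}$$

**Lemma 4.** $\ \mathsf S(Y^-|\mathcal G,Y^+)=\mathsf S(Y^+|\mathcal G,Y^-)=o(N)$.

*Proof.* Fix $n$. For $j=0,\dots,n$, let $E_j$ consist of $J^{\pi j/n}$ and an independent auxiliary variable. Let $Y_j=\phi(E_j,\tau)$.

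By Lemma 2, the pair $(Y_j,Y_{j+1})$ is slow in the environment $(E_j,E_{j+1})$, whose level is $\lambda_n=\lambda+O(n^{-2})$. Since $Y_j$ is optimal,
$$\begin{aligned}\mathsf S(Y_{j+1}|E_j,E_{j+1},Y_j)&=I(\tau;E_j,E_{j+1},Y_j,Y_{j+1})-I(\tau;E_j,E_{j+1},Y_j)\\&\le N\,[K_\theta(\lambda_n)-K_\theta(\lambda)]+o(N).\end{aligned}$$
By differentiability, the bracket is $O(n^{-2})$. The chain rule then gives
$$\lim_N\frac1N\,\mathsf S(Y_n|E_0,\dots,E_n,Y_0)=O(1/n).$$
The intermediate environments add only $G_2$ and auxiliary variables, which are independent of $(\tau,\mathcal G)$. The entropy on the left is thus $\mathsf S(Y^-|\mathcal G,Y^+)$ for every $n$. Let $n\to\infty$, and use the symmetry between the twins. ∎

### B. The overlap equation

Let $Y'$ be any further label with $\mathsf S(Y'|\mathcal G,Y^+)=o(N)$. Its auxiliary randomness is appended to $\mathcal G$. Put $Y^\circ=(Y^+,Y^-,Y')$. Until Sec. IV B, $Y'$ can be taken constant.

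Add the side information $y_s=s\tau+b_s$, where $b$ is an independent Brownian motion in $\mathbb R^N$. For $a\in\{+,-,\circ\}$, let $m^a_s$ and $\Gamma_s^a$ be the mean and covariance of $\tau$ given $(\mathcal G,Y^a,y_s)$. A *replica* is an independent sample from a conditional law of $\tau$. By Bayes' rule, $\tau$ itself counts as one. Define the nondecreasing function
$$q(s)=\lim\frac1N\,\mathbb E|m_s^+|^2,\qquad q_0=q(0+).$$

**Lemma 5.** *At every continuity point $s>0$ of $q$,*
$$\frac{q(s)}{1-q(s)}=\Lambda p\,q(s)^{p-1}+s.\tag{12}$$
*Either $q_0=0$, or $\Lambda\ge\lambda_{\rm d}$ and $q_0=q_{\rm eq}(\Lambda)$. If $\tau'$ is a replica given $(\mathcal G,Y^\circ)$, then $\lim\mathbb E\,R(\tau,\tau')^k\le q_0^k$ for every even $k$.*

*Proof.* **Step 1: self-averaging.** Define the free energy of the cell containing $\tau$,
$$F_s^\pm=\frac1N\log\int_{\phi(E^\pm,x)=Y^\pm}e^{\langle\bar J,\psi(x)\rangle+\langle y_s,x\rangle-sN/2}\,\nu(dx).$$
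Restricting the integral to the intersection of the two cells lowers $NF^\pm_s$ by a nonnegative variable of mean $\mathsf S(Y^\mp|\mathcal G,Y^\pm,y_s)$. By Lemma 4, $\mathbb E|F_s^+-F_s^-|\to0$.

Given $(\tau,E^\pm)$ the cell is fixed, and $F^\pm_s$ is an $O(N^{-1/2})$-Lipschitz function of the remaining Gaussian noise. Hence $F_s^\pm=F(\tau,E^\pm)+o(1)$ in $L^1$, with the same function $F$ for both signs.

By covariance, the law of $F(\tau,E^+)$ given $\tau$ does not depend on $\tau$. Subtract its median, truncate to $[-1,1]$, and apply (5). This shows that $F_s^+$ concentrates around a deterministic value.

**Step 2: overlaps.** We use standard filtering identities [13, 14]. The process $\tilde b_s=y_s-\int_0^sm^a_u\,du$ is a Brownian motion, and
$$dm^a_s=\Gamma^a_s\,d\tilde b_s,\qquad \frac d{ds}I(\tau;\mathcal G,Y^a,y_s)=\tfrac12\,\mathbb E|\tau-m^a_s|^2.\tag{13}$$
For $a=+$ we also have $N\,dF^+_s=\frac12|m_s^+|^2ds+\langle m_s^+,d\tilde b_s\rangle$.

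By Step 1, the average of $|m^+_u|^2/N$ over any fixed interval $[s,s+\delta]$ therefore concentrates at its mean. Since $m^+$ is a martingale, on this interval
$$\mathbb E|m^+_u-m^+_v|^2/N\le q(s+\delta)-q(s)+o(1).$$
Equation (13) and Lemma 4 further give
$$\int_0^\infty\mathbb E\|\Gamma_u^a\|_{\rm HS}^2\,du\le N,\qquad \int_0^\infty\mathbb E|m_u^\circ-m_u^\pm|^2du\le2\,\mathsf S(Y^\circ|\mathcal G,Y^\pm)=o(N).$$

Let $s$ be a continuity point. Averaging over $[s,s+\delta]$ and letting $\delta\to0$ slowly, we find times $s_N\to s$ at which:

- the three means agree to $o(\sqrt N)$ in $L^2$;
- $|m^a|^2/N\to q(s)$ in probability;
- $\mathbb E\|\Gamma^a\|^2_{\rm HS}=o(N^2)$.

The overlap of two replicas has conditional mean $|m|^2/N$ and conditional variance $N^{-2}(\|\Gamma\|_{\rm HS}^2+2\langle m,\Gamma m\rangle)$. At time $s_N$ it thus tends to $q=q(s)$ in probability, under each of the three conditionings.

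The $k$th moment of this overlap is $N^{-k}\,\mathbb E\,|\mathbb E[\tau^{\otimes k}|\,\cdot\,]|^2$, which can only increase with the conditioning. Letting $s\to0$ proves the last claim of the lemma.

**Step 3: integration by parts in the disorder.** Work at time $s_N$. Let $x^1,x^2$ be replicas given $(\mathcal G,Y^+,y)$, and let $\Pi$ project orthogonally to $\tau$.

The signal part of $\bar J-J^+$ has no tangential gradient at $\tau$. Its noise part does not affect the cell of $Y^+$. Gaussian integration by parts in this noise gives
$$\begin{aligned}\mathbb E\big\langle\nabla\langle\bar J-J^+,\psi\rangle(\tau),\,m^+\big\rangle&=(\Lambda-\lambda)\,p\;\mathbb E\big[R(\tau,x^1)^{p-1}\langle\Pi x^1,x^1\rangle-R(\tau,x^2)^{p-1}\langle\Pi x^1,x^2\rangle\big]\\&=N(\Lambda-\lambda)\,p\,q^{p-1}(1-q)+o(N).\end{aligned}$$
The same holds with $J^-$ and $m^-$, and $m^-$ may then be replaced by $m^+$ at cost $o(N)$. Likewise, $\mathbb E\langle y,\Pi m^+\rangle=Ns(1-q)+o(N)$.

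Set $\mathcal U(x)=\langle\bar J,\psi(x)\rangle+\langle y,x\rangle$. Identity (11) combines these three results into
$$\mathbb E\langle\nabla\mathcal U(\tau),m^+\rangle=N(\Lambda pq^{p-1}+s)(1-q)+o(N).\tag{14}$$

**Step 4: integration by parts on the sphere.** Let $f$ be the minimizer in (8) for $E^+$. Let $m^{(j)}$ be the mean of $\tau$ given $(\mathcal G,y)$ and $Y^+=j$. Define
$$\tilde m(x)=\sum_jf_j(x)^2\,m^{(j)}.$$
Then $|\tilde m(\tau)-m^+|\le2\sqrt N\,|f(\tau)-e_\phi(\tau)|$. The tangential part of $\tilde m$ has divergence $-\frac{N-1}N\langle\tilde m,x\rangle$, up to an error at most $2\sqrt N|\nabla f|$.

Given $(\mathcal G,y)$, the density of $\tau$ is proportional to $e^{\mathcal U}$. We have $\mathbb E|\nabla\mathcal U(\tau)|^2=O(N)$, and both errors are controlled by $\ell_\theta\to0$. The divergence theorem therefore gives
$$\mathbb E\langle\nabla\mathcal U(\tau),m^+\rangle=\mathbb E\langle m^+,\tau\rangle+o(N)=Nq+o(N).$$
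Comparing with (14) proves (12).

Equation (12) reads $2V'_\Lambda(q(s))=s>0$. So $q_0$ is a zero of $V_\Lambda'$, approached from the right by points where $V'_\Lambda>0$. Only $0$ and $q_{\rm eq}(\Lambda)$ qualify. ∎

### C. The two branches

Both cases use the fact that strong side information leaves little to learn:
$$I(\tau;\mathcal G,Y^+,Y^-\,|\,y_s)\le CN/s+o(N).\tag{15}$$
To see this, let $\tilde\tau$ be a replica under any conditioning that includes $y_s$. Then $\mathbb E|\tau-\tilde\tau|^2\le2N/s$. By convexity of relative entropy,
$$I(\tau;\mathcal G|y_s)\le\tfrac\Lambda2\,\mathbb E|\psi(\tau)-\psi(\tilde\tau)|^2\le CN/s.$$
Next run the dynamics of $\bar J$ for unit time. Lemma 2(i) and (ii), convexity, and (2) give
$$\mathsf S(Y^+,Y^-|\mathcal G,y_s)\le I(\tau;X_1|\mathcal G,y_s)+o(N)\le CN/s+o(N).$$
Adding the two bounds proves (15).

**Lemma 6.** *If $q_0=q_{\rm eq}(\Lambda)$, then $\lim\frac1NI(\tau;\mathcal G,Y^+)=\frac\Lambda2+\Sigma(\Lambda)$.*

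*Proof.* Here $q(s)$ is the unique solution of (12) above $q_{\rm eq}$. Let $i(s)=\lim\frac1NI(\tau;\mathcal G,Y^+,y_s)$. By (13), $i'=(1-q)/2$. Since $\frac1NI(\tau;y_s)\to\frac12\log(1+s)$, bound (15) gives $i(s)=\frac12\log(1+s)+O(1/s)$.

Now consider
$$\hat\imath(s)=\tfrac\Lambda2+V_\Lambda(q)+\tfrac s2(1-q)=\tfrac\Lambda2\left[1-q^p-pq^{p-1}(1-q)\right]+\tfrac12\log\left(1+s+\Lambda pq^{p-1}\right),$$
where $q=q(s)$ and the second form uses (12). The first form shows that $\hat\imath\,'=(1-q)/2$. The second shows that $\hat\imath(s)-\frac12\log(1+s)\to0$ as $s\to\infty$. Hence $i=\hat\imath$, and $s=0$ gives the claim. ∎

**Lemma 7.** *If $q_0=0$, then $h_\theta(\lambda)=0$.*

*Proof.* Let $\tau'$ be a replica given $(\mathcal G,Y^+,Y^-)$. By Lemma 5, $R(\tau,\tau')\to0$.

We first show that $I(\tau;\tau')=o(N)$. The law of $(\tau,\tau')$ is rotation invariant. We can therefore couple $\tau'$ to a uniform point $\tau''$, independent of $\tau$, so that $\mathbb E|\tau'-\tau''|^2=o(N)$. With fresh side information $y_s'=s\tau'+b'_s$, convexity and (15) give
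$$I(\tau;\tau')=I(\tau;y'_s)+I(\tau;\tau'|y_s')\le\tfrac s2\,\mathbb E|\tau'-\tau''|^2+CN/s+o(N).$$
Let $N\to\infty$ and then $s\to\infty$.

Let $\mathbb Q_{x,x'}$ be the Gaussian law of $\mathcal G$ in which both twins have mean $\lambda(\psi(x)+\psi(x'))$, with the same noise covariance as before. Let $\mathcal F$ be one of $E^+,E^-,\mathcal G$, with its own level $\kappa$ and its own $L_x$ and $Z$. On $\mathcal F$, the density of $\mathbb Q_{x,x'}$ with respect to the null law is
$$L_xL_{x'}\,e^{-\kappa NR(x,x')^p}.\tag{16}$$
Let $\Delta(\mathcal F)$ be the mean relative entropy of the law of $\mathcal F$ given $(\tau,\tau')$ with respect to $\mathbb Q_{\tau,\tau'}$.

Given $\mathcal F$, both $\tau$ and $\tau'$ have density $L_x/Z$. Applying the chain rule in two orders yields
$$I(\tau;\tau')+\Delta(\mathcal F)=I(\tau;\tau'|\mathcal F)-\mathbb E\log Z+\kappa N\,\mathbb E R(\tau,\tau')^p.$$
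Thus $\Delta(\mathcal F)=I(\tau;\tau'|\mathcal F)+o(N)$.

Write $h=h_\theta(\lambda)$. The two points share both labels, so
$$I(\tau;\tau'|E^\pm)\ge\mathsf S(Y^\pm|E^\pm)=Nh+o(N).$$
By Lemma 4, however,
$$I(\tau;\tau'|\mathcal G)=\mathsf S(Y^+,Y^-|\mathcal G)\le Nh+o(N).$$
Inequality (6), applied given $(\tau,\tau')$ and then averaged, gives $2h\le(1+\rho)h$. Hence $h=0$. ∎

*Proof of Proposition 3.* Let $\lambda$ be a point of differentiability. If $q_0=0$ for some $\Lambda$, then $h_\theta(\lambda)=0$. Otherwise Lemma 6 applies for every $\Lambda\in(\lambda,\lambda_{\rm s})$, which forces $\lambda\ge\lambda_{\rm d}$. In this case we use
$$0\le I(\tau;\mathcal G,Y^+)-I(\tau;E^+,Y^+)\le(\Lambda-\lambda)N/2$$
and let $\Lambda\downarrow\lambda$ to obtain $h_\theta(\lambda)=\Sigma(\lambda)$.

So at almost every $\lambda$, $K_\theta$ lies either on the branch $\lambda/2$ or, when $\lambda\geq\lambda_{\rm d}$, on the branch $\lambda/2+\Sigma(\lambda)$. These branches are continuous and strictly ordered below $\lambda_{\rm s}$. Passing from the upper to the lower would require a downward jump, which a nondecreasing function cannot make. Monotonicity also determines $K_\theta$ at all remaining points except the one where it jumps up. ∎

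## IV. DYNAMICAL RESULTS

### A. Trading temperature for time

Proposition 3 gives a threshold in temperature at a fixed time scale. The next lemma converts it into a threshold in time.

**Lemma 8.** *There is $C_1=C_1(p)$ such that, for $0<\lambda<\lambda+\varepsilon^2<\lambda_{\rm s}$ and $t\ge3$,*
$$M_N(\lambda+\varepsilon^2,\,te^{C_1\varepsilon N})\le M_N(\lambda,t)+o(1).$$

*Proof.* Obtain $\bar J$ from $J$ by adding an observation of level $\varepsilon^2$ with independent noise. Except with probability $e^{-N}$, we have $\|\bar J-J\|\le C\varepsilon$. The two Gibbs densities then differ by a factor at most $e^{C\varepsilon N}$.

Take the label of Lemma 2(iii) for $\bar J$ at time $te^{C_1\varepsilon N}$. Its leak at scale $t$ is at most $C\sqrt N e^{-C_1\varepsilon N/2}$.

Now run the dynamics of $J$ from $\tau$. Changing the initial law to $\pi_J$ costs a factor $e^{C\varepsilon N}$, and so does changing the measure in (8). For $C_1$ large, the label therefore changes by time $t$ with exponentially small probability. Fano's inequality gives
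$$\mathsf S(Y|\bar J,J,\omega)\le I(\tau;X_t|\bar J,J,\omega)+o(N)\le I(\tau;X_t|J)+o(N).$$
The last step holds because $X_t$ is independent of $(\bar J,\omega)$ given $(J,\tau)$. The left side equals $\mathsf S(Y|\bar J,\omega)$, and Lemma 2(iii) bounds it from below. ∎

From now on $\lambda\in(\lambda_{\rm d},\lambda_{\rm s})$ is as in the theorem, and $\Sigma=\Sigma(\lambda)$. Define
$$\Theta=e^{NB_N}=\inf\{t\ge3:\ M_N(\lambda,t)\le\Sigma/2\}.$$
For $\lambda'<\lambda_{\rm d}$, Proposition 3 and (9) give $M_N(\lambda',N^4)\to0$. Lemma 8 then yields $\limsup B_N\le C_1\sqrt{\lambda-\lambda_{\rm d}}$. The lower bound on $B_N$ is proved in Appendix B.

### B. Reversible regime

We prove part (a). Let $N^5\le t\le\Theta e^{-\eta N}$. Choose $\varepsilon>0$ small, with $C_1\varepsilon<\eta$, and set
$$\theta=\Theta e^{-C_1\varepsilon N}/(2N^4)\ge t.$$
Since $M_N(\lambda,\Theta/2)>\Sigma/2$, Lemma 8 and (9) give $h_\theta(\lambda-\varepsilon^2)>0$. Hence $\lambda_*(\theta)<\lambda$, and
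$$\Sigma=h_\theta(\lambda)\le\lim M_N(\lambda,t)\le h_1(\lambda)\le\Sigma .$$

To find the overlap, choose a point of differentiability $\lambda_1\in(\lambda_*(\theta),\lambda)$ of $K_\theta$. Form the twins of Sec. III at level $\lambda_1$. Because $h_\theta(\lambda_1)>0$, Lemma 6 applies for every $\Lambda\in(\lambda_1,\lambda_{\rm s})$.

*Lower bound.* Let $\hat\psi(x)$ be the Gibbs average of $\psi$, under $\bar J$, over the cell of $\phi(E^+,\cdot)$ containing $x$. The function $\Lambda\mapsto I(\tau;\mathcal G,Y^+)$ is concave, with derivative $\frac12(N-\mathbb E|\hat\psi(\tau)|^2)$ [13]. Divided by $N$, it converges to $\Lambda/2+\Sigma(\Lambda)$, so the derivatives converge too.

From here on take $\Lambda=\lambda$, and run the dynamics of $\bar J$. We then have $\mathbb E|\hat\psi(\tau)|^2/N\to q_{\rm eq}^p$. By Lemma 2, $X_0$ and $X_{t/2}$ lie in the same cell with probability $1-o(1)$. Therefore
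$$\mathbb E\langle P_{t/2}\psi(X_0),\hat\psi(X_0)\rangle=\mathbb E|\hat\psi(\tau)|^2+o(N).$$
By reversibility and Cauchy–Schwarz,
$$\lim\mathbb E\,R(X_0,X_t)^p=\lim\tfrac1N\,\mathbb E|P_{t/2}\psi(X_0)|^2\ge q_{\rm eq}^p.\tag{17}$$

*Upper bound.* Let $Y'$ be the label of Lemma 2(iii) for $\bar J$ at time $t/2$, and let $z$ be its associated point. The pair $(Y^+,Y')$ is slow at scale 1, so its entropy given $\mathcal G$ is at most $N\Sigma+o(N)$. By Lemma 6, $Y^+$ alone attains this value. Hence $\mathsf S(Y'|\mathcal G,Y^+)=o(N)$, and Lemma 5 applies.

By reversibility, two replicas given $(\bar J,z)$ have the law of $(X_0,X_t)$. With probability $1-o(1)$, this conditioning is determined by $(\mathcal G,Y^\circ)$. Lemma 5 therefore gives
$$\lim\mathbb E\,R(X_0,X_t)^k\le q_{\rm eq}^k\quad\text{for all even }k.$$
So $|R(X_0,X_t)|\le q_{\rm eq}+o(1)$ with probability tending to one. Together with (17), this proves part (a). ∎

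### C. Irreversible regime

By (9), $h_\Theta(\lambda)\le\Sigma/2$, so $\lambda\le\lambda_*(\Theta)$. Hence $M_N(\lambda-\varepsilon^2,N^4\Theta)\to0$ for every small $\varepsilon$. Lemma 8 then shows that
$$M_N(\lambda,\Theta e^{\eta N})\to0\quad\text{for every }\eta>0.$$
Vanishing memory per spin still allows subexponentially many ergodic components. The next proposition excludes them. Since the total variation distance to equilibrium is nonincreasing in time, it proves part (b).

**Proposition 9.** *Suppose $\theta\ge3$ and $M_N(\lambda,\theta)\to0$. Then for every $\eta>0$, at time $t=\theta e^{\eta N}$,*
$$\mathbb E\,\|P_t(X_0,\cdot)-\pi\|_{\rm TV}\to0.$$

*Proof.* Suppose not. We work in the null ensemble. By (16), any event $\mathcal C$ depending on $(J,x,x')$ satisfies
$$\mathbb E_0\big[Z^2\,\pi^{\otimes2}(\mathcal C)\big]=\iint e^{\lambda NR^p}\,\mathbb Q_{x,x'}(\mathcal C)\,\nu(dx)\nu(dx').\tag{18}$$

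**Separated pairs.** For a small constant $c>0$, let
$$\mathcal B=\{J\text{ regular},\ |g_t(x)-g_t(x')|\ge c\}.$$
By our supposition, convexity, and (4), two independent Gibbs samples realize $\mathcal B$ with probability bounded below. Lemma 1 and (18) then give a sequence $r_N\to0$ such that
$$\iint_{|R|\le r_N}\mathbb Q_{x,x'}(\mathcal B)\,d\nu^{\otimes2}\ge e^{-o(N)}.\tag{19}$$

**Connected pairs.** The pair $(X_0,X_\theta)$ has density $p_\theta$ with respect to $\pi^{\otimes2}$. Since $M_N(\lambda,\theta)\to0$, we have $\frac12\le p_\theta(X_0,X_\theta)\le e^{o(N)}$ with probability at least $\frac12-o(1)$. By Lemma 1, we may also require that $J$ be regular, that $Z\in[\frac12,2]$, and that $R(X_0,X_\theta)=o(1)$.

By (18), some pair $(x,x'')$ with overlap $o(1)$ therefore satisfies
$$\mathbb Q_{x,x''}\big(J\text{ regular},\ Z\le2,\ p_\theta(x,x'')\ge\tfrac12\big)\ge e^{-o(N)}.$$
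By rotation invariance, so does every pair with the same overlap. Any $x'$ with $|R(x,x')|\le r_N$ lies within $o(\sqrt N)$ of such an $x''$.

Apply (1) to $f=p_{\theta-1}(x,\cdot)\le e^{CN}$, with $\alpha-1=|x'-x''|/\sqrt N$. On the event above, this gives $p_\theta(x,x')\ge e^{-o(N)}$. Cauchy–Schwarz also gives
$$\mathbb Q_{x,x'}(\cdot)\ge\mathbb Q_{x,x''}(\cdot)^2\,e^{-\lambda|\psi(x')-\psi(x'')|^2}.$$
So there is a sequence $\zeta_N\to0$ for which the event
$$\mathcal A=\{J\text{ regular},\ Z\le2,\ p_\theta(x,x')\ge e^{-\zeta_NN}\}$$
satisfies $\mathbb Q_{x,x'}(\mathcal A)\ge e^{-o(N)}$, uniformly over $|R(x,x')|\le r_N$.

**The contradiction.** Take twins $J^\pm$ of level $\lambda$, with $\Lambda=\lambda+\varepsilon^2$. By (7), (19), and Jensen's inequality,
$$\iint_{|R|\le r_N}\mathbb Q_{x,x'}\big(J^+\in\mathcal A,\ J^-\in\mathcal B,\ \|J^+-J^-\|\le C\varepsilon\big)\,d\nu^{\otimes2}\ge e^{-o(N)}.\tag{20}$$
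The third condition can be included because it fails with probability at most $e^{-N}$.

Now fix regular twins satisfying that third condition. Markov's inequality, (3), and (4) give
$$\pi_+^{\otimes2}(J^+\in\mathcal A,\ J^-\in\mathcal B)\le c^{-2}e^{\zeta_NN}\,2\theta\,\mathcal E_+(g_t^-)\le e^{C\varepsilon N+o(N)}\,\theta/t.$$
Here the signs indicate which twin is used, and we used $\pi_+\le e^{C\varepsilon N}\pi_-$.

On the event in (20), the joint density (16) is at most $e^{C\varepsilon N+o(N)}L^+_xL^+_{x'}$, and $Z^+\le2$. The left side of (20) is therefore at most $e^{(C\varepsilon-\eta)N+o(N)}$. For small $\varepsilon$ this is a contradiction. ∎

## V. DISCUSSION AND SPECULATIONS

For the pure spherical $p$-spin glass in its clustered phase, we have compared two natural times. One is the time a typical equilibrium configuration needs to lose its state for good. The other is the time it needs to sample the whole Gibbs measure. Their exponents agree. The complexity also acquires a dynamical meaning: it is the information per spin that survives throughout the plateau.

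The theorem constrains the picture of Ref. [9] without identifying its hubs. Whatever intermediate states are visited, they cannot tie typical states into intermediate families on any exponential scale. If $q_{\rm irr}$ is typically crossed exponentially earlier than $e^{NB_N}$, then those crossings are followed by a return. Any static barrier that correctly gives the lifetime of a state also gives the mixing time from a typical start.

Several questions remain open. We have not computed $B_N$ or proved that it converges. We do not resolve the window of times $e^{NB_N+o(N)}$, so we obtain no law for individual jumps. The theorem also does not cover atypically deep initial states, or temperatures at and below $T_{\rm s}$.

Lemma 4 uses only Gaussian disorder, planting, and the variational form of a reversible dynamics. We therefore expect rigidity to hold for mixed and Ising models as well. Mixed models could then display several plateaus, one for each stable solution of the overlap equation. This extension is conjectural.

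## APPENDIX A: STATIC ESTIMATES

For an interval $\mathcal I$, let $Z(\mathcal I)=\int_{R(\tau,x)\in\mathcal I}L_x\,\nu(dx)$. In the planted ensemble, for every $\zeta>0$, the following Franz–Parisi [11] bounds hold with probability $1-e^{-cN}$ for some $c>0$:
$$\frac1N\log Z(\mathcal I)\le-\inf_{r\in\mathcal I}V_\lambda(|r|)+\zeta,\tag{A1}$$
$$\frac1N\log Z([q_{\rm u},1])\ge-\Sigma(\lambda)-\zeta\qquad(\lambda>\lambda_{\rm d}).\tag{A2}$$

By the gradient bound and Gaussian concentration, it suffices to compute the limiting free energy of each slice $R(\tau,x)=r$. Caps near $r=\pm1$ are negligible by volume. The slice has free energy
$$-\tfrac\lambda2+\lambda r^p+\tfrac12\log(1-r^2)+F(\xi_r),\qquad \xi_r(u)=\lambda\left[(r^2+(1-r^2)u)^p-r^{2p}\right],$$
where $F(\xi)$ is the free energy of the mixed spherical model with covariance $\xi$.

The Crisanti–Sommers formula [21] gives, for each $u_*\in[0,1)$,
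$$F(\xi)\le\tfrac12\Big[\xi(1)-\xi(u_*)+\frac{u_*}{1-u_*}+\log(1-u_*)\Big].$$
By convexity of its functional, equality holds if
$$\xi'(u)-\int_0^u\frac{dw}{(1-\max(w,u_*))^2}\tag{A3}$$
is nonnegative for $u\le u_*$ and nonpositive for $u\ge u_*$. The choice $u_*=|r|/(1+|r|)$ proves (A1).

For (A2), take $r=q_{\rm eq}$ and put $v=r^2+(1-r^2)u$, so that $u_*$ corresponds to $v=r$. Up to a positive factor, (A3) equals $-2V'_\lambda(v)\le0$ for $v\ge r$. For $v\le r$ it equals
$$\lambda pv^{p-1}-\frac{v-r^2}{(1-r)^2}.$$
This function is convex and vanishes at $r$, where its slope is $-2V_\lambda''(r)\le0$. It is thus nonnegative for $v\le r$, which proves (A2).

*Proof of Lemma 1.* For $\lambda<\lambda_{\rm s}$, $V_\lambda$ is positive on $(0,1)$. Call $x$ *good* if $\int_{|R(x,x')|>\zeta}L_{x'}\,\nu(dx')\le e^{-cN}$. By (A1), for small $c$ the planted point is good with probability tending to one.

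Let $Z'$ be the part of $Z$ coming from good points. Then $\mathbb E_0Z'\to1$. For small $\zeta$,
$$\mathbb E_0Z'^2\le\iint_{|R|\le\zeta}e^{\lambda NR^p}d\nu^{\otimes2}+e^{-cN}\to1,$$
by dominated convergence in the variable $\sqrt NR$, using $p\ge3$. Hence $Z\to1$ in $L^1$.

The overlap bound now follows from (A1). Finally, the planted mean of $\log Z$ is a relative entropy, so it is nonnegative. It is at most $o(N)$ by (A1) and the bound $|\log Z|\le N(\|J\|+\lambda)$. ∎

## APPENDIX B: POSITIVITY OF THE BARRIER

Let $a=\max_{[0,q_{\rm u}]}V'_\lambda$. Define the probability measures
$$\mu_x(dz)\propto e^{-aN(q_{\rm u}-R(x,z))_+}\,\pi(dz),\qquad g(x)=\sqrt{d\mu_x/d\pi}.$$
For $r\le q_{\rm u}$ we have
$$V_\lambda(|r|)+a(q_{\rm u}-r)\ge V_\lambda(q_{\rm u})>\Sigma.$$
Apply (A1) on a fine partition of $[-1,q_{\rm u}]$, together with (A2). This shows that $\mathbb E\,\mu_\tau(R(\tau,\cdot)<q_{\rm u})$ is exponentially small. Since
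$$|\nabla g(x)|^2\le a^2N\,\mu_x(R(x,\cdot)<q_{\rm u}),$$
we obtain $\mathbb E\,\mathcal E(g)\le e^{-cN}$ for some $c>0$.

Take $t=e^{cN/2}$. By (3), $\mu_{X_0}$ and $\mu_{X_t}$ are at vanishing total variation distance. A sample $z\sim\mu_{X_0}$ therefore has $R(z,X_t)\ge q_{\rm u}$ with probability tending to one.

Suppose $\lim B_N<c/2$. Then part (b) of the theorem lets us replace $X_t$ by an independent Gibbs sample $x'$. But by Cauchy–Schwarz and Lemma 1,
$$\mathbb E\,R(z,x')^2\le\mathbb E\Big(\iint R^2\,d\pi^{\otimes2}\Big)^{1/2}\to0,$$
a contradiction. Hence $\liminf B_N\ge c/2$, which completes the proof of the theorem. ∎
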